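# The Exact Delay Limit of Multivariable Extremum Seeking for Noisy Quadratic Maps with a Randomly Drifting Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much extremum seeking can gain over the best constant input when the inputs have distinct delays. The map is quadratic, its optimizer is a stationary Gaussian process, its peak value drifts, and its output is measured in white noise. We find the exact long-run gain, in the worst case over the peak value, among all causal controllers, including nonlinear and randomized ones. The gain is positive if and only if an explicit index $\rho$ exceeds one. If $\rho>1$, a sinusoidal scheme with a model-based predictor approaches the optimal gain, provided that input amplitude and frequency are not limited. If $\rho<1$, as always happens when all delays are long enough, there is a drift of the peak value under which every controller that moves the input does worse than the constant input, on every horizon. For a constant and known peak value, the same formula holds up to $O(n^{5/6})$ for $n$ inputs, at fixed noise level and drift bound. The results also cover distributed delays and diffusion actuators.

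**Index Terms.** Extremum seeking, input delays, predictor feedback, dual control, fundamental limitations.

## I. Introduction

Extremum seeking control (ESC) steers the input of a map toward its optimum by perturbing the input and correlating the perturbation with the measured output. Its stability theory is well developed for both periodic [1] and stochastic [2] perturbations.

Delays can destabilize this loop, and much work has gone into compensating them. In [3], predictor feedback is designed for static maps with distinct input delays. Sequential predictors are used in [4], and a time-delay approach to averaging in [5]. References [6] and [7] treat uncertain time-varying delays, while [8] and [9] treat distributed delays and actuators governed by partial differential equations (PDEs).

In [10], Silva, Pellanda, and Oliveira combine stochastic perturbations with a simple predictor for distinct delays. They stress that their design places no limit on the delay length, and they suggest distributed delays and other PDEs as the next step. Their optimizer is fixed and their measurement is exact. The usual reason to keep ESC running, however, is that the optimizer moves. Probing then has a permanent cost, and the information it buys ages while the command travels through the actuator. This raises a question that stability analysis does not answer: *for which delays is extremum seeking better than leaving the input alone?*

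The closest earlier work concerns systems without distinct delays. Roberts [11] studied the tuning of hill-climbing regulators under random disturbances, noise, and lags. Jacobs and Langdon [12] treated a scalar extremum problem by dynamic programming. Order-optimal regret bounds for drifting objectives are given in [13], and noise-free tracking is studied in [14]. Keller and Rady [15] found two regimes of optimal experimentation for a monopolist whose demand switches between two states. To our knowledge, neither the optimal performance nor a necessary and sufficient delay condition has been available for multivariable ESC with delays.

In this paper, we obtain both for quadratic maps with a stationary Gaussian optimizer and white measurement noise of intensity $\sigma^2$. Order the delays as $D_1\le\dots\le D_n$, and factor the Hessian as $H=-L^TL$ with $L$ upper triangular. Let $C(\tau)$ be the covariance function of $L\theta^*(t)$, where $\theta^*$ is the optimizer. A positive gain rate can be secured uniformly over the drifts of the peak value if and only if

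$$
\lambda_{\max}\Big(\sum_{i=1}^n\int_{D_i}^\infty C(\tau)^Te_ie_i^TC(\tau)\,d\tau\Big)>\sigma^2. \tag{1}
$$

We also find the optimal gain, and we prove both results for all stable, nonsingular convolution actuators. The upper bounds cover controllers that know the whole model, so they apply to model-free schemes as well. The matching controller uses the model. Its perturbation is sinusoidal, so random perturbations cannot improve the worst-case gain.

Several tools are borrowed. Inner factors describe tracking limits in linear control [16]. Our variance bound is of the type introduced in [17], and we combine it with exponential reweighting, as in risk-sensitive control [18]. The main step is to exhibit one deterministic certificate which shows, for every feedback law, that the information obtained by probing is paid for by the probing energy.

## II. Preliminaries

Single bars denote Euclidean or Frobenius norms. Double bars and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $\mathcal L_2(\mathbb R)$. Signals defined for $t\ge0$ are extended by zero. The vector $e_i$ is the $i$th column of the identity. A transfer matrix $\Psi\in\mathcal H_\infty$ is identified with its causal operator on $\mathcal L_2(\mathbb R)$, whose adjoint $\Psi^*$ is anticausal.

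For $\lambda>0$, let $\mathsf{LP}=\lambda/(s+\lambda)$ and $\mathsf{HP}=s/(s+\lambda)$. Then

$$
f=\mathsf{LP}f+\mathsf{HP}f,\qquad \|f\|^2=\|\mathsf{LP}f\|^2+\|\mathsf{HP}f\|^2. \tag{2}
$$

Let $B$ be a two-sided vector Wiener process. A *kernel* is a matrix function $\psi\in\mathcal L_2(\mathbb R)$ with $n$ rows, not necessarily causal. It defines the stationary process

$$
x_\psi(t)=\int\psi(t-r)\,dB(r),\qquad \mathbb E|x_\psi(t)|^2=\|\psi\|^2 .
$$

We use four standard facts.

**(F1) Factorization** [19, Ch. V]. A real square $G\in\mathcal H_\infty$ with $\det G\not\equiv0$ can be written as $G=G_{\rm in}G_{\rm out}$ with real factors in $\mathcal H_\infty$. The inner factor $G_{\rm in}$ is unitary on $\mathcal L_2(\mathbb R)$. The outer factor $G_{\rm out}$ maps $\mathcal L_2(0,\infty)$ onto a dense subspace of itself. Moreover, $\det G(\mathrm i\omega)\ne0$ for almost every $\omega$.

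**(F2) Change of measure** [20, Chs. 6–7]. Suppose that, given some initial data, $dY=h\,dt+\sigma\,dV$ on $[0,T]$, where $V$ is a Wiener process and $h$ is a nonanticipative functional of $Y$ with at most linear growth. Then the law of $Y$ exists and is unique. Its density with respect to the law of $\sigma V$ is

$$
\exp\Big(\sigma^{-2}\int_0^Th\,dY-\tfrac12\sigma^{-2}\int_0^Th^2dt\Big).
$$

If $\mathbb P$ and $\tilde{\mathbb P}$ have the same law of initial data and their drifts differ by $\Delta$, their relative entropy is $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=\frac1{2\sigma^2}\mathbb E\int_0^T\Delta^2dt$.

**(F3) Entropy inequality** [21, Sec. 1.4]. For every $\mathbb P$-integrable $F$, we have $\mathbb EF\le\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\ln\tilde{\mathbb E}e^F$.

**(F4) Gaussian reweighting.** Reweight the law of $B$ by $\exp(\ell-\frac12\|\mathcal K\dot B\|^2)$, where $\ell$ is a Wiener integral and $\mathcal K$ is a Hilbert–Schmidt operator. Then $\int f^TdB$ has variance

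$$
\langle f,(I+\mathcal K^*\mathcal K)^{-1}f\rangle\ \ge\ 2\langle f,\zeta\rangle-\|\zeta\|^2-\|\mathcal K\zeta\|^2\quad\text{for all }\zeta\in\mathcal L_2. \tag{3}
$$

The formula follows by diagonalizing $\mathcal K^*\mathcal K$, and the inequality by completing the square.

## III. An Optimal Predictor for ESC with Multiple and Distinct Input Delays

Consider the map

$$
Q(t,\vartheta)=y^*(t)+\tfrac12\big(\vartheta-\theta^*(t)\big)^TH\big(\vartheta-\theta^*(t)\big),\qquad H=-L^TL<0,
$$

with $L$ upper triangular. The command $\theta$ reaches the map as $\mu*\theta$, and the measurement is

$$
dY=Q\big(t,(\mu*\theta)(t)\big)\,dt+\sigma\,dV,\qquad Y(0)=0,\quad\sigma>0, \tag{4}
$$

where $V$ is a scalar Wiener process.

**Assumption 1 (actuator).** $\mu$ is an $n\times n$ matrix of finite signed measures on $[0,\infty)$ whose Laplace transform satisfies $\det\hat\mu\not\equiv0$.

Distinct delays correspond to $\hat\mu(s)=e^{-Ds}$, with $D=\mathrm{diag}\{D_1,\dots,D_n\}$ and $0\le D_1\le\dots\le D_n$.

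**Assumption 2 (optimizer).** The process $x:=L\theta^*$ equals $x_g$ for a causal kernel $g$ such that, for some $\kappa>0$,

$$
\hat g(\mathrm i\omega)\hat g(\mathrm i\omega)^*\le\frac{\kappa}{1+\omega^2}I,\qquad c_g:=\int_0^\infty\tau|g(\tau)|^2d\tau<\infty .
$$

This includes the stationary output of every stable, strictly proper, finite-dimensional filter driven by white noise. With $C(\tau)=\mathbb E\,x(\tau)x(0)^T$, the spectral bound gives

$$
C(0)\le\tfrac\kappa2I,\qquad\|g\|^2\le\tfrac{n\kappa}2,\qquad\mathbb E|x(\tau)-x(0)|^2\le n\kappa|\tau| . \tag{5}
$$

In particular, $x$ has a continuous version.

**Assumption 3 (peak value).** $y^*$ is a continuous process, $(y^*,B)$ is independent of $V$, and $\sup_{|t-r|\le\delta}\mathbb E|y^*(t)-y^*(r)|\to0$ as $\delta\to0$.

A *controller* on the horizon $T$ is any bounded, progressively measurable function $\theta(t)$ of the past of $Y$ and of an independent random seed $\xi$, with $\theta=0$ outside $[0,T]$. The bound may depend on the controller. The closed loop is well defined by (F2). We write $\mathcal Y_t$ for the $\sigma$-field generated by $\xi$ and by $Y$ up to time $\min(t,T)$.

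Since $\theta^*$ has zero mean, the best constant input is zero. Put $G=L\hat\mu$ and $u=G\theta$. The *gain* of a controller over the constant input is

$$
J_T=\int_0^\infty\mathbb E\big[Q(t,(\mu*\theta)(t))-Q(t,0)\big]dt=\int_0^\infty\mathbb E\big[u^Tx-\tfrac12|u|^2\big]dt . \tag{6}
$$

Commands that are still in the actuator at time $T$ are counted. For a given process $y^*$, the best long-run gain rate is

$$
\bar J(y^*)=\limsup_{T\to\infty}\ \frac1T\sup_{\text{controllers}}J_T .
$$

**The prediction target.** Factor $G$ as in (F1), and define

$$
g^\circ=G_{\rm in}^*g,\qquad x^\circ=x_{g^\circ}.
$$

For distinct delays, $G_{\rm in}=e^{-Ds}$ and $G_{\rm out}=e^{Ds}Le^{-Ds}$. Indeed, $L$ and $L^{-1}$ are upper triangular and the delays are ordered, so $G_{\rm out}$ and its inverse both belong to $\mathcal H_\infty$. In this case

$$
x_i^\circ(t)=x_i(t+D_i). \tag{7}
$$

A perturbation of $u$ with covariance $\Sigma\ge0$ will act as the virtual sensor

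$$
dZ=\Sigma^{1/2}x\,dt+\sigma\,dW, \tag{8}
$$

where $W$ is a two-sided Wiener process independent of $B$. Let $P(\Sigma)$ be the mean square of the conditional expectation of $x^\circ(t)$ given the increments of $Z$ up to time $t$. Define

$$
J^*=\tfrac12\max_{\Sigma\ge0}\big[P(\Sigma)-\operatorname{tr}\Sigma\big]. \tag{9}
$$

To give (9) a dual form, associate with each kernel $\psi$ the functions

$$
k_\psi(\tau)=\mathbb E\,x_\psi(\tau)x(0)^T=\int\psi(\tau+r)g(r)^Tdr,\qquad\mathcal M(\psi)=\int_0^\infty k_\psi^Tk_\psi\,d\tau .
$$

Since $\hat k_\psi=\hat\psi\hat g^*$, Assumption 2 gives

$$
\|k_\psi\|^2+\|k_\psi'\|^2\le\kappa\|\psi\|^2 . \tag{10}
$$

**Lemma 1.** *The maximum in (9) is attained, and*

$$
2J^*=\min\big\{\|g^\circ-\psi\|^2:\ \mathcal M(\psi)\le\sigma^2I\big\}. \tag{11}
$$

*The minimizer $\psi^*$ satisfies $\|\psi^*\|\le\|g\|$. For each $\Sigma$, the conditional expectation that defines $P(\Sigma)$ has the form $\int f(t-r)\,dZ(r)$ with $f\in\mathcal L_2(0,\infty)$.*

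*Proof.* The map $\mathcal M$ is continuous and matrix convex. The constraint set is therefore closed and convex, and it contains zero. Hence the projection $\psi^*$ exists and $\|\psi^*\|\le\|g^\circ\|=\|g\|$.

Zero is strictly feasible, so Lagrange duality [22, Sec. 8.6] shows that the right-hand side of (11) equals

$$
\max_{\Sigma\ge0}\Big\{\min_\psi\big[\|g^\circ-\psi\|^2+\sigma^{-2}\operatorname{tr}\big(\Sigma\mathcal M(\psi)\big)\big]-\operatorname{tr}\Sigma\Big\},
$$

with the maximum attained. Fix $\Sigma$, let $\psi$ be the inner minimizer, and set $f=\sigma^{-2}k_\psi\Sigma^{1/2}\mathbf 1_{\tau\ge0}$. The first-order condition is $g^\circ-\psi=(f\Sigma^{1/2})*g$. Therefore

$$
x^\circ-f*dZ=x_\psi-\sigma f*dW .
$$

For $\tau\ge0$, the covariance density of this error with $dZ(t-\tau)$ is $k_\psi(\tau)\Sigma^{1/2}-\sigma^2f(\tau)=0$. Thus $f*dZ$ is the conditional expectation. Its mean square is $\|g^\circ-\psi\|^2+\sigma^2\|f\|^2$, which is the inner minimum. ∎

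**The controller.** Let $\Sigma$ attain (9). Choose a frequency $\omega$ for which $G(\mathrm ij\omega)$ is invertible for $j=1,\dots,n$. By (F1), this excludes only a null set. The demodulation and perturbation signals are

$$
\eta_j(t)=\sqrt2\sin(j\omega t),\qquad S(t)=\sqrt2\sum_{j=1}^n\operatorname{Im}\big[G(\mathrm ij\omega)^{-1}\Sigma^{1/2}e_j\,e^{\mathrm ij\omega t}\big]. \tag{12}
$$

Let $\delta=2\pi/\omega$ and $I_l=[l\delta,(l+1)\delta)$. The controller computes $u=G\theta$ from its own commands and applies, on $[0,T]$,

$$
z_l=\frac1\delta\int_{I_l}\eta\,\big(dY+\tfrac12|u|^2dt\big),\qquad\hat\theta=\mathrm{sat}_m(K*z),\qquad\theta=\hat\theta+S. \tag{13}
$$

Here $z(t)=z_l$ on $I_{l+1}$ and $z=0$ on $I_0$. The predictor kernel $K$ is smooth with compact support in $(0,\infty)$, and $\mathrm{sat}_m$ is the projection onto the ball of radius $m$.

The kernel is chosen so that $G_{\rm out}K$ approximates the filter $f$ of Lemma 1. For distinct delays, the law being approximated is

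$$
\hat\theta_i(t)=\sum_{j\ge i}(L^{-1})_{ij}\,\hat x_j^\circ(t-D_j+D_i),\qquad\hat x^\circ=f*dZ .
$$

Thus each fast channel also corrects for the commands already committed in the slower ones.

## IV. Performance Analysis

The following two theorems are the main results. For $\lambda>0$, let $b_\lambda$ be a Brownian motion independent of $(B,V,\xi)$, with variance rate $\lambda^2\sigma^2$ and initial law $\mathcal N(0,\lambda\sigma^2)$.

**Theorem 1 (optimal gain).** *Let Assumptions 1 and 2 hold.*

*(a) For every $\varepsilon>0$, there are $K$ and $m$ with the following property. For every $y^*$ satisfying Assumption 3 and almost every sufficiently large $\omega$, the controller (12)–(13) achieves $\liminf_{T\to\infty}J_T/T\ge J^*-\varepsilon$.*

*(b) $\bar J(b_\lambda)\le J^*+O(\lambda^{-1/2})$ as $\lambda\to\infty$. Consequently, over the processes of Assumption 3,*

$$
\inf_{y^*}\bar J(y^*)=J^* .
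$$

*(c) If $y^*$ is a known constant, then $J^*\le\bar J(y^*)\le J^*+c\,n^{5/6}$, where $c$ depends only on $\kappa$ and $\sigma$.*

The loss of the constant input is $\frac12\operatorname{tr}C(0)$, which has order $n$ when all coordinates drift by comparable amounts. For such plants, part (c) shows that knowing the peak value recovers only a vanishing fraction of this loss as $n$ grows.

**Theorem 2 (delay limit).** *Let Assumptions 1 and 2 hold, and set $\rho=\sigma^{-2}\lambda_{\max}\big(\mathcal M(g^\circ)\big)$.*

*(a) $J^*>0$ if and only if $\rho>1$.*

*(b) Suppose $\rho<1$. Let $y^*=\frac12|x|^2+b_\lambda$, so that the output $Q(t,0)$ at the constant input is $b_\lambda(t)$. If $\lambda$ is large enough, then every controller, on every horizon, satisfies*

$$
J_T\le-\tfrac14(1-\sqrt\rho)\,\mathbb E\|u\|^2 .
$$

*(c) For distinct delays, $\rho>1$ is condition (1). The index $\rho$ is nonincreasing in each delay and tends to zero as $D_1\to\infty$.*

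### A. Proof of Theorem 1(a)

For $F\in\mathcal L_2(0,\infty)$, let

$$
\mathcal E(F)=\mathbb E|x-F*dZ|^2=\|g-(F\Sigma^{1/2})*g\|^2+\sigma^2\|F\|^2 .
$$

This is continuous in $F$, because $\hat g$ is bounded. Since $G_{\rm in}$ is unitary, $\mathcal E(G_{\rm in}f)=\|g\|^2-P(\Sigma)$. By (F1), we can choose $K$ so that $F=GK$ satisfies

$$
\mathcal E(F)\le\|g\|^2-P(\Sigma)+\varepsilon/2. \tag{14}
$$

First let the controller run forever. Write $u=u_0+d$, where $u_0=L\mu*\hat\theta$ and $d=L\mu*S$. The signal $u_0$ is bounded uniformly in $\omega$. Because $\mu$ is finite, $d(t)-\Sigma^{1/2}\eta(t)\to0$ as $t\to\infty$. With $q=\frac12|x|^2$, equations (4) and (13) give

$$
z_l=\frac1\delta\int_{I_l}\eta\,\big(y^*-q+u_0^Tx+d^Tx\big)dt+\frac\sigma\delta\int_{I_l}\eta\,dV. \tag{15}
$$

Over each period, $\eta$ has mean zero and $\eta\eta^T$ has mean $I$. The vectors $\int_{I_l}\eta\,dV$ are therefore independent with law $\mathcal N(0,\delta I)$. On an enlarged probability space, we take them as the increments over $I_l$ of the process $W$ in (8).

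All the estimates below hold for $t$ or $l$ large, depending on $\omega$. Their constants do not depend on $\omega$ once $\omega$ is large.

Since $\eta$ has mean zero, $y^*$ enters (15) only through its increments on $I_l$. Hence the first term of (15) has bounded first absolute moment. The second term contributes at most $\sigma\|K'\|$ to $\mathbb E|K'*z|$. Thus $\mathbb E|K'*z|$ is bounded, and

$$
\mathbb E|\hat\theta(t)-\hat\theta(r)|=O(\delta)\quad\text{for }|t-r|\le\delta .
$$

As $\hat\theta$ is bounded and $\mu$ is finite, it follows that $\mathbb E|u_0(t)-u_0(r)|^2=O(\delta)$.

Now freeze $y^*$, $q$, $u_0$, and $x$ at time $l\delta$ in (15). By the last estimate, (5), and Assumption 3,

$$
\lim_{\omega\to\infty}\limsup_{l\to\infty}\mathbb E\Big|z_l-\Sigma^{1/2}x(l\delta)-\frac\sigma\delta\int_{I_l}dW\Big|=0 .
$$

Let $\theta_0=K*dZ$. This is a stationary Gaussian process whose law does not depend on $\omega$. Since $K$ is smooth, $\mathbb E|K*z-\theta_0|\to0$ in the same iterated limit. The saturation is bounded and Lipschitz, so $\mathbb E|\hat\theta-\mathrm{sat}_m\theta_0|^2\to0$ as well.

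Also, $\mathbb E|\mathrm{sat}_m\theta_0-\theta_0|^2\to0$ as $m\to\infty$, and $L\mu*\theta_0=F*dZ$. We can therefore make $\limsup_t\mathbb E|u_0-F*dZ|^2$ as small as we wish by choosing first $m$, independently of $y^*$, and then $\omega$.

The integrand in (6) equals $\frac12\|g\|^2-\frac12\mathbb E|u_0+d-x|^2$. The process $F*dZ-x$ has mean zero, while $d$ is deterministic and $|d|^2$ has time average $\operatorname{tr}\Sigma$. For suitable $m$ and $\omega$, the long-run average of the integrand is thus at least

$$
\tfrac12\big[\|g\|^2-\mathcal E(F)-\operatorname{tr}\Sigma\big]-\varepsilon/2\ \ge\ J^*-\varepsilon .
$$

Finally, switch the command off at time $T$. For $t>T$, $|u(t)|$ is at most a constant times $|\mu|([t-T,t])$. The part of (6) after $T$ is therefore $O\big(\int\min(\tau,T)\,|\mu|(d\tau)\big)=o(T)$. ∎

### B. Three Lemmas for Arbitrary Controllers

Fix $T$, $\lambda>0$, and a controller. In this subsection, $y^*$ is $b_\lambda$, a constant, or $q+b_\lambda$, where $q=\frac12|x|^2$. Define

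$$
\bar u=\mathsf{LP}u,\qquad w=\mathsf{HP}u,\qquad v=G_{\rm out}\theta,\qquad\bar v=\mathsf{LP}v,\qquad U^2=\mathbb E\|u\|^2 .
$$

The signal $w$ is the probing part of the input. All four signals are adapted to $\mathcal Y_t$. Since $u=G_{\rm in}v$ and $\bar u=G_{\rm in}\bar v$, we have $\|v\|=\|u\|$ and $\|\bar v\|=\|\bar u\|$.

Let $g^h=\mathsf{HP}^*g^\circ$ and $x^h=x_{g^h}$. Assumption 2 gives

$$
\|g^h\|^2\le\frac{n\kappa}{2\pi}\int\frac{d\omega}{\omega^2+\lambda^2}=\frac{n\kappa}{2\lambda}. \tag{16}
$$

The first lemma moves the actuator onto the prediction target.

**Lemma 2.** *The gain satisfies*

$$
J_T=\int_0^\infty\mathbb E\big[\bar v^Tx^\circ+v^Tx^h\big]dt-\tfrac12U^2, \tag{17}
$$

$$
J_T\le\frac T2\|g\|^2-\frac12\mathbb E\int_0^T|x^\circ-\bar v|^2dt-\frac12\mathbb E\|w\|^2+\frac{c_g}2+U\Big(\frac{n\kappa T}{2\lambda}+c_g\Big)^{1/2}. \tag{18}
$$

*If $J_T\ge0$, then $U^2\le2n\kappa T+4c_g$.*

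*Proof.* Let $\mathcal G$ be generated by $\mathcal Y_T$ and the increments of $B$ up to time $T$. Later increments of $B$ are independent of $\mathcal G$. Set $X(t)=\mathbb E[x(t)|\mathcal G]$ for $t\ge0$. Then

$$
\mathbb E\int_T^\infty|X|^2dt=c_g,\qquad\mathbb E\|X\|^2=T\|g\|^2+c_g,\qquad J_T=\mathbb E\langle u,X\rangle-\tfrac12U^2 .
$$

If $J_T\ge0$, the Cauchy–Schwarz inequality gives $U^2\le4\,\mathbb E\|X\|^2$, which proves the last claim.

Let $\Psi\in\mathcal H_\infty$ be a contraction. For deterministic $\zeta\in\mathcal L_2(0,\infty)$, the stochastic Fubini theorem gives

$$
\langle\Psi\zeta,X\rangle=\int_{-\infty}^T\Big(\int\zeta(t)^T(\Psi^*g)(t-r)\,dt\Big)dB(r).
$$

Hence $(\Psi^*X)(t)=\mathbb E[x_{\Psi^*g}(t)|\mathcal G]$ for almost every $t\ge0$. Since $\Psi^*$ is an anticausal contraction, $\mathbb E\int_T^\infty|\Psi^*X|^2dt\le c_g$.

Apply these facts with $\Psi=G_{\rm in}$ and $\Psi=G_{\rm in}\mathsf{HP}$ to the decomposition $u=G_{\rm in}\bar v+G_{\rm in}\mathsf{HP}v$. This proves (17).

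To obtain (18), write $U^2=\mathbb E\|\bar v\|^2+\mathbb E\|w\|^2$ by (2), and complete the square in $\bar v$. Times after $T$ contribute at most $c_g/2$. The term containing $x^h$ is bounded by the Cauchy–Schwarz inequality and (16). ∎

The measurement is quadratic in $x$, so the conditional law of $x$ need not be Gaussian. We compare the closed loop with one in which it is. Write (4) as

$$
dY=\big(u^Tx-\tfrac12|u|^2\big)dt+dY_0,\qquad dY_0=(y^*-q)\,dt+\sigma\,dV .
$$

Define $\nu$ by $\sigma\,d\nu=dY_0-\lambda\sigma\nu\,dt$ and $\nu(0)=0$. Solving for $\nu$ gives the identity

$$
dY=\big[\mathsf{HP}(u^Tx)+\alpha\big]dt+\sigma\,d\nu, \tag{19}
$$

where

$$
\alpha(t)=\lambda\int_0^te^{-\lambda(t-r)}dY(r)-\tfrac12\mathsf{HP}(|u|^2)(t)
$$

is adapted to $\mathcal Y_t$.

Let $\mathbb P$ be the true law of $(B,\xi,Y)$. Let $\tilde{\mathbb P}$ be the law defined by (19), with the same controller, when $\nu$ is a Wiener process independent of $(B,\xi)$. It exists by (F2), with $(B,\xi)$ as initial data.

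**Lemma 3.** *If $y^*=q+b_\lambda$, then $\mathbb P=\tilde{\mathbb P}$. In the other two cases, $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le hT+O(1)$ as $T\to\infty$, uniformly over controllers, where*

$$
h=\frac{n\kappa^2}{4\sigma^2\lambda}\quad\text{if }y^*=b_\lambda,\qquad h=\frac{n\kappa^2}{4\sigma^2\lambda}+\frac\lambda4\quad\text{if }y^*\text{ is constant}. \tag{20}
$$

*Proof.* We work in the filtration generated by all of $B$, the seed, and the past of $Y$. We show that $\sigma\,d\nu=\Delta\,dt+\sigma\,d\nu_0$ under $\mathbb P$, with $\nu_0$ a Wiener process, and then apply (F2).

In the two Brownian cases, the process $N=\int b_\lambda\,dt+\sigma V$ is adapted to this filtration. By the density in (F2), the conditional law of $b_\lambda$ is the same as its conditional law given the past of $N$ alone. The initial variance $\lambda\sigma^2$ makes the Kalman–Bucy filter stationary, with gain $\lambda$. Its innovation $\nu_0$ is a Wiener process, and

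$$
dN=\lambda\sigma\nu_0\,dt+\sigma\,d\nu_0 .
$$

If $y^*=q+b_\lambda$, then $Y_0=N$, so $\Delta=0$. If $y^*=b_\lambda$, then $Y_0=N-\int q\,dt$, so $\Delta=-\mathsf{HP}q$.

If $y^*$ is constant, we take $\nu_0=V$ and find

$$
\Delta=\mathsf{HP}(y^*-q)-\lambda\sigma\int_0^te^{-\lambda(t-r)}dV(r).
$$

The last term is independent of $q$, has mean zero, and has variance at most $\lambda\sigma^2/2$. The response of $\mathsf{HP}$ to the constant decays exponentially.

It remains to bound $\mathsf{HP}q$. The Gaussian fourth-moment formula and (5) give

$$
\begin{aligned}
\mathbb E\big(q(\tau)-q(0)\big)^2&=|C(0)|^2-|C(\tau)|^2\le2\operatorname{tr}\big[C(0)\big(C(0)-C(\tau)\big)\big]\\
&\le\tfrac\kappa2\,\mathbb E|x(\tau)-x(0)|^2\le\tfrac12n\kappa^2\tau .
\end{aligned}
$$

Up to a term that decays exponentially in mean square, $\mathsf{HP}q(t)$ equals $\int_0^\infty\lambda e^{-\lambda\tau}[q(t)-q(t-\tau)]\,d\tau$. By Jensen's inequality, this integral has mean square at most $n\kappa^2/(2\lambda)$. This proves (20). ∎

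Fix $\beta\ge0$. Let $\pi_t$ be the conditional law of $B$ given $\mathcal Y_t$ under $\tilde{\mathbb P}$, reweighted by

$$
\exp\Big(-\frac\beta2\int_0^{\min(t,T)}|x^\circ-\bar v|^2dr\Big)
$$

and normalized. For a kernel $\varphi$, let $p_\varphi(t)$ be the trace of the covariance of $x_\varphi(t)$ under $\pi_t$.

**Lemma 4.** *We have $0\le p_\varphi\le\|\varphi\|^2$. For every kernel $\psi$, almost surely,*

$$
p_\varphi(t)\ge\|\varphi\|^2-\|\varphi-\psi\|^2-\beta\kappa\|\psi\|^2-\mathcal I_\psi(t), \tag{21}
$$

*where $\mathcal I_\psi\ge0$ and*

$$
\Big(\int_0^\infty\mathcal I_\psi\,dt\Big)^{1/2}\le\frac{\sqrt{\lambda_{\max}(\mathcal M(\psi))}}\sigma\,\|w\|+\frac{\sqrt\kappa\,\|\psi\|}{\sigma\lambda}\,\|\bar u\| . \tag{22}
$$

*Proof.* Given $\mathcal Y_t$, the signals $u$, $\alpha$, and $\bar v$ are fixed up to time $t$. By (19), (F2), and Bayes' formula, $\pi_t$ is a reweighting of the form (F4), with

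$$
\|\mathcal K\dot B\|^2=\int_0^{\min(t,T)}\Big[\sigma^{-2}\big(\mathsf{HP}(u^Tx)\big)^2+\beta|x^\circ|^2\Big]dr .
$$

The operator $\mathcal K$ is Hilbert–Schmidt, because this form has finite mean under the Wiener law.

The linear part of the exponent contains $\int\mathsf{HP}(u^Tx)\,dY$. To see that this is a Wiener integral in $B$, expand $\dot B$ in an orthonormal basis. Apply the Itô isometry under the equivalent law that makes $Y/\sigma$ a Wiener process independent of $(B,\xi)$. It shows that the coefficients of the expansion are almost surely square summable. Thus (F4) applies, and it gives $p_\varphi\le\|\varphi\|^2$.

Apply (3) with $f(r)=\varphi(t-r)^Te_i$ and $\zeta(r)=\psi(t-r)^Te_i$, and sum over $i$. Replacing $\dot B$ by $\zeta$ replaces $x(r)$ by $k_\psi(t-r)^Te_i$. The terms with $x^\circ$ sum to at most $\beta\kappa\|\psi\|^2$, by the spectral bound. This proves (21) with

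$$
\mathcal I_\psi(t)=\sigma^{-2}\int_0^t\big|\mathsf{HP}[k_\psi(t-\cdot)u](r)\big|^2dr .
$$

Next, write $\mathsf{HP}[k_\psi(t-\cdot)u](r)=k_\psi(t-r)w(r)+\gamma_t(r)$. Since $\bar u'=\lambda w$, differentiation in $r$ gives

$$
\gamma_t'(r)=-\lambda\gamma_t(r)-k_\psi'(t-r)\bar u(r),\qquad\gamma_t(0)=0 .
$$

The filter $1/(s+\lambda)$ has norm $1/\lambda$. By Fubini's theorem and (10),

$$
\int_0^\infty\!\!\int_0^t|\gamma_t(r)|^2dr\,dt\le\frac{\kappa\|\psi\|^2}{\lambda^2}\|\bar u\|^2 .
$$

Fubini's theorem also gives

$$
\int_0^\infty\!\!\int_0^t|k_\psi(t-r)w(r)|^2dr\,dt=\int_0^\infty w^T\mathcal M(\psi)\,w\,dr .
$$

The triangle inequality now yields (22). ∎

### C. Proof of Theorem 1(b) and 1(c)

Take $\beta>0$, write $p=p_{g^\circ}$, and define

$$
R_t=\exp\Big(-\frac\beta2\int_0^t\big(|x^\circ-\bar v|^2-p\big)dr\Big),\qquad0\le t\le T .
$$

This process is bounded and absolutely continuous. Both $\bar v$ and $p$ are adapted to $\mathcal Y_t$, and a mean square error is at least the corresponding variance. By the definition of $\pi_t$,

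$$
\tilde{\mathbb E}\big[R_t\big(|x^\circ(t)-\bar v(t)|^2-p(t)\big)\,\big|\,\mathcal Y_t\big]\ge0 .
$$

Hence $\tilde{\mathbb E}R_t$ is nonincreasing, and $\tilde{\mathbb E}R_T\le1$. Applying (F3) to $\ln R_T$ gives, under the true law,

$$
\mathbb E\int_0^T|x^\circ-\bar v|^2dt\ge\mathbb E\int_0^Tp\,dt-\frac2\beta\mathrm{KL}(\mathbb P\|\tilde{\mathbb P}). \tag{23}
$$

Use Lemma 4 with the certificate $\psi^*$ of Lemma 1, and put $\chi=\kappa\sqrt{n/2}/(\sigma\lambda)$. Since $\mathcal M(\psi^*)\le\sigma^2I$, inequality (22) gives

$$
\int_0^\infty\mathcal I_{\psi^*}dt\le\big(\|w\|+\chi\|\bar u\|\big)^2\le\|w\|^2+(\chi+\chi^2)\|u\|^2 .
$$

With (5), (11), and (21), this yields

$$
\mathbb E\int_0^Tp\,dt\ge T\Big(\|g\|^2-2J^*-\frac{\beta n\kappa^2}2\Big)-\mathbb E\|w\|^2-(\chi+\chi^2)U^2. \tag{24}
$$

Insert (23) and (24) into (18). The probing energy $\mathbb E\|w\|^2$ cancels, and we are left with

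$$
J_T\le TJ^*+\frac{\beta n\kappa^2T}4+\frac{\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})}\beta+\frac{\chi+\chi^2}2U^2+\frac{c_g}2+U\Big(\frac{n\kappa T}{2\lambda}+c_g\Big)^{1/2}.
$$

The zero controller has zero gain, so it suffices to consider controllers with $J_T\ge0$. For these, Lemma 2 bounds $U$. Apply Lemma 3, divide by $T$, let $T\to\infty$, and minimize over $\beta$. The result is

$$
\bar J(y^*)\le J^*+\kappa\sqrt{nh}+n\kappa\big(\chi+\chi^2+\lambda^{-1/2}\big). \tag{25}
$$

For $y^*=b_\lambda$, the remainder in (25) is $O(\lambda^{-1/2})$. For constant $y^*$, the parameter $\lambda$ is free, and the choice $\lambda=n^{2/3}$ makes the remainder at most $c(\kappa,\sigma)n^{5/6}$. Both processes satisfy Assumption 3, and part (a) gives $\bar J\ge J^*$ for all such processes. ∎

### D. Proof of Theorem 2

By (11), $J^*=0$ exactly when $\mathcal M(g^\circ)\le\sigma^2I$. This is part (a).

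For part (b), Lemma 3 gives $\mathbb P=\tilde{\mathbb P}$. Lemma 4, with $\beta=0$ and $\psi=\varphi$, then yields

$$
\mathbb E\big|\mathbb E[x_\varphi(t)|\mathcal Y_t]\big|^2=\|\varphi\|^2-\mathbb Ep_\varphi(t)\le\mathbb E\,\mathcal I_\varphi(t).
$$

Let $U_0^2=\mathbb E\|\bar u\|^2$ and $U_1^2=\mathbb E\|w\|^2$, so that $U_0^2+U_1^2=U^2$. Condition on $\mathcal Y_t$ in (17), apply the Cauchy–Schwarz inequality, and use (22) for $g^\circ$ and $g^h$. Since $\lambda_{\max}(\mathcal M(g^h))\le\kappa\|g^h\|^2$ by (10), we get

$$
J_T\le U_0\big(\sqrt\rho\,U_1+\chi U_0\big)+\frac{\sqrt\kappa\,\|g^h\|}\sigma\,U\Big(U_1+\frac{U_0}\lambda\Big)-\frac{U^2}2 .
$$

Using $U_0U_1\le U^2/2$ and (16), we conclude that

$$
J_T\le-\Big[\frac{1-\sqrt\rho}2-O(\lambda^{-1/2})\Big]U^2 .
$$

The implied constant depends only on $n$, $\kappa$, and $\sigma$. This proves part (b).

For part (c), equation (7) shows that the $i$th row of $k_{g^\circ}(\tau)$ is $e_i^TC(\tau+D_i)$. Hence $\mathcal M(g^\circ)$ is the matrix in (1). Its integrands are positive semidefinite, and they are integrable by (10). Monotonicity and the limit follow. ∎

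## V. Examples

Suppose that the optimizer reverts to its mean at rate $a>0$, so that $C(\tau)=e^{-a|\tau|}C_0$. Since $G_{\rm in}^*$ is anticausal, $k_{g^\circ}(\tau)=G_{\rm in}(a)^TC(\tau)$ for $\tau\ge0$. Therefore

$$
\rho=\frac{\lambda_{\max}\big(C_0\,G_{\rm in}(a)G_{\rm in}(a)^TC_0\big)}{2a\sigma^2}. \tag{26}
$$

**One input.** Let $\theta^*$ have variance $\varsigma^2$, so that $C_0=|H|\varsigma^2$. For a pure delay, $J^*>0$ if and only if

$$
D<\frac1{2a}\ln\frac{H^2\varsigma^4}{2a\sigma^2}.
$$

To evaluate the gain, let $pC_0$ be the filtering error of the sensor (8). The Riccati equation gives $\Sigma=2a\sigma^2(1-p)/(C_0p^2)$, and $P(\Sigma)=e^{-2aD}C_0(1-p)$. Hence

$$
J^*=\frac{C_0e^{-2aD}}2\max_{0<p\le1}(1-p)\Big(1-\frac1{\rho p^2}\Big).
$$

**Two inputs.** The example in [10] has $D_1=50$, $D_2=100$, and

$$
H=-\begin{pmatrix}2&2\\2&4\end{pmatrix},\qquad\text{so that}\qquad L=\sqrt2\begin{pmatrix}1&1\\0&1\end{pmatrix}.
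$$

Give the optimizer independent components with variance $\varsigma^2$ and $a=0.01$. Then $C_0=\varsigma^2LL^T$, and (26) gives the noise levels below which $J^*>0$.

| $(D_1,D_2)$ | Critical value of $\sigma/\varsigma^2$ |
|---|---|
| $(0,0)$ | 37.0 |
| $(50,100)$ | 20.4 |
| $(50,D_2)$ with $D_2\to\infty$ | 19.2 |
| $(100,100)$ | 13.6 |

At $\sigma/\varsigma^2=17$ and $D_1=50$, extremum seeking pays however long the second delay is. If the delays $(50,100)$ are equalized by padding the first channel, then $\rho<1$ and Theorem 2(b) applies. Treating the delays as distinct can thus decide whether ESC is useful at all.

**Distributed delays and diffusion.** A scalar delay distributed uniformly over $[D,D+\ell]$ has transfer function $e^{-Ds}(1-e^{-\ell s})/(\ell s)$. Its inner factor is $e^{-Ds}$, so $J^*$ depends on the shortest delay and not on the mean delay. The diffusion actuator $1/\cosh(\ell\sqrt s)$ is outer, so it has the same $J^*$ as an instantaneous actuator. Approaching these values may require large commands, which the criterion (6) does not penalize.

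## VI. Conclusion

For noisy quadratic maps with a stationary Gaussian optimizer, we found the exact worst-case gain of extremum seeking through distinct delays and other stable convolution actuators. It is attained in the limit by sinusoidal probing followed by a linear predictor. It is positive exactly when $\rho>1$. When $\rho<1$, a sufficiently strong Brownian drift of the output level makes every movement of the input a net loss.

Three questions remain open. The first is whether a self-tuning controller can attain $J^*$ without knowing the Hessian, the actuator, or the drift statistics. The second is how the threshold changes under limits on command amplitude or bandwidth. The third is the exact gain for a known constant peak value in low dimension, where Theorem 1(c) gives only bounds.
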